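# XRecon: Reconstructing Deep ReLU Networks with Explanations

Claude

*Autonomous unpublished manuscript*

## Abstract

Explaining a model's predictions can give the model away. Milli, Schmidt, Dragan and Hardt showed that $\tilde O(h)$ gradient explanations reconstruct a ReLU network with one hidden layer of $h$ units, and asked whether $\tilde O(kh)$ suffice for $k$ layers. This work answers their question. We give a polynomial-time learner that exactly reconstructs networks of any depth, provided the weights are generic and the activations are sufficiently varied. It uses $\tilde O(h)$ queries on normalized Gaussian networks of any fixed depth, and a nearly optimal $\tilde O(kh)$ queries on an open set of networks of arbitrary depth. In the worst case the answer is no: even approximate learning takes $\Omega(k^2h^2)$ queries, which plain labels nearly match.

## 1 Introduction

Providers of machine learning models are often asked to explain predictions while keeping the model confidential. To judge whether they can do both, we need to know how many explanations determine a model.

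Milli et al. [1] studied this for gradient explanations. They reconstruct a ReLU network with one hidden layer of $h$ linearly independent units from $O(h\log h)$ queries, whatever the input dimension $d$. They asked whether this extends to a second hidden layer. Setting running time aside, they also asked what the optimal query complexity is, and whether $\tilde O(kh)$ queries suffice for $k$ layers of width $h$. Later work gave extraction attacks on deep networks [3, 4, 5, 6] and polynomial guarantees for up to two hidden layers [7, 8]. To our knowledge, no bound nearly linear in the number of units has been proved beyond one hidden layer.

Our approach resembles an idea in the auditing work of Yadav, Moshkovitz and Chaudhuri [2]. One explanation of a linear classifier reveals its weights up to an unknown scale, and this partial knowledge can be enough. Each hidden unit of a ReLU network is locally a linear classifier. Two explanations, one on each side of its boundary, reveal its local normal up to scale. We show that a few such normals per unit determine the hidden layers.

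The difficulty is that a normal does not say which unit or layer it came from, or on which side the unit is active. It also reaches the input through a Jacobian of deficient rank, so it need not determine even the weights on the active units of the preceding layer. Our main lemma shows that, for generic weights, agreement seen through a constant number of these Jacobians forces agreement coordinate by coordinate. One linear system then identifies the unit, the layer and the signs.

We make four contributions.

- We give a learner for networks of any depth. Its query complexity is nearly linear in the number of activation changes along a set of probing segments.
- We show that it exactly reconstructs normalized Gaussian networks of any fixed depth in polynomial time with $O(h\log^4h)$ queries.
- For every depth, we give an open set of networks whose query complexity is $\tilde\Theta(kh)$.
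- We show that linear independence is not enough for deep networks. For $h\le d\le kh$, the worst-case complexity of approximate learning is $\tilde\Theta(k^2h^2)$.

## 2 Preliminaries

A provider holds a network with $k$ hidden layers of width $h$ and input dimension $d\ge h$:
$$y_0=x,\qquad z_\ell=W_\ell y_{\ell-1}+b_\ell,\qquad y_\ell=\sigma(z_\ell),\qquad f(x)=w^\top y_k+b_{\rm out}.$$
Here $\sigma(t)=\max(t,0)$. A unit $u$ is *active* at $x$ if its preactivation $z_u(x)$ is positive. The *pattern* $D^x_\ell$ is the diagonal 0/1 matrix marking the active units of layer $\ell$.

The learner knows $d$, $k$ and $h$. Each round proceeds as follows.

- The learner chooses $x\in\mathbb R^d$.
- The provider returns $f(x)$ and the explanation $\nabla f(x)=(w^\top D_k^xW_k\cdots D_1^xW_1)^\top$.
- The learner continues, or stops and outputs a function $\hat f$.

The formula in the second step also defines the answer when a preactivation vanishes. The networks in [1] have no biases, so there the gradient already determines $f(x)$.

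Reconstruction is *exact* if $\hat f=f$ on all of $\mathbb R^d$. Learners are measurable and may be randomized. Answers are exact real numbers, and running time counts arithmetic operations and comparisons.

**Definition 1 (Generic network).** A network is *generic* if the entries of $W_1,\dots,W_k,w$ are algebraically independent over $\mathbb Q$. The biases are unrestricted.

Weights drawn from any distribution with a density are generic with probability one.

## 3 Reconstructing Deep Networks

**A Baseline: Random Examples.** Networks with $p$ parameters and $k$ layers have pseudo-dimension $O(pk\log p)$ [9]. Hence $\tilde O(khd+k^2h^2)$ random labeled examples suffice to learn a $[0,1]$-valued network to constant $L_1$ error. This needs no explanations, but it is approximate and comes with no efficiency guarantee.

### 3.1 Exposing a Network

Our learner queries along $R$ line segments, each parameterized by $t\in[0,1]$. Points on different segments are treated as distinct. A *kink* of a unit $u$ is a point of a segment where $z_u=0$. The *profile* of a unit on a list of points records at which of them it is active.

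**Definition 2 (Exposure).** Let $\beta,\gamma\in(0,1)$, let $m\ge1$ be an integer, and put $\varepsilon=\beta\,2^{-3/\beta}/4$. The segments *$(\beta,m,\gamma)$-expose* a network if the following hold.

1. *Separation.* At each kink exactly one preactivation vanishes, and it changes sign there. The kinks and endpoints of a segment are more than $\gamma$ apart in $t$.
2. *Width.* At every point of every segment, each layer has at least $\beta h$ active units.
3. *Diversity.* On any $m$ points from distinct segments, at most $\varepsilon h$ units of a layer share a profile.
4. *Coverage.* Every unit $u$ has kinks on at least $2m$ segments. Every hidden unit one or two layers below $u$ is active at some kink of $u$.

These conditions concern only where units are active. They assume nothing about the ranks of Jacobians, and they do not require the boundaries of different units to intersect. If a random segment supplies each kink required by Coverage with constant probability, then $O(m+\log kh)$ independent segments give Coverage with high probability.

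### 3.2 From Explanations to Weights

Bisection locates each kink $x$. The jump in the explanation there is a nonzero multiple $n_x$ of $\nabla z_u(x)$, where $u$ is the unknown unit that switches.

Suppose we know the preactivations of layer $\ell$ up to nonzero factors, as functions $\hat z_1,\dots,\hat z_h$. We do not yet know on which side each unit is active, so we give each side its own coefficient. For a set $E$ of kinks of higher layers, consider the system
$$\sum_{j=1}^h\alpha_{j,\,\operatorname{sign}\hat z_j(x)}\,\nabla\hat z_j(x)=\lambda_x\,n_x\qquad(x\in E),\tag{1}$$
which is linear in the unknowns $\alpha_{j,+},\alpha_{j,-},\lambda_x$. Call $E$ *consistent* if (1) has a solution with every $\lambda_x\neq0$.

We prove that $2m$ kinks from distinct segments are consistent exactly when they belong to a single unit of layer $\ell+1$. Solving (1) on all kinks of that unit then gives its weights. The coefficients on the inactive sides vanish, which reveals the signs of layer $\ell$. We call the resulting learner `AlgNN`.

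**Theorem 1.** *Let $h>(8m+4)/\beta$. Suppose that $R$ given segments $(\beta,m,\gamma)$-expose a generic network and contain $K$ kinks in total. Then `AlgNN` reconstructs the network exactly with $O(R+K\log(2/\gamma))$ queries, in time $K^{O(m)}\operatorname{poly}(R,d)$. It recovers the parameters up to permutations and positive rescalings of the hidden units.*

The algorithm and proof are in Appendix A.1–A.3.

### 3.3 Random Networks

Let $\psi=(\sigma-\mu)/\nu$, with constants $\mu,\nu$ chosen so that $\psi(Z)$ has mean 0 and variance 1 for $Z\sim N(0,1)$. A *normalized Gaussian network* is
$$z_1=G_1x,\qquad z_{\ell+1}=h^{-1/2}G_{\ell+1}\psi(z_\ell),\qquad f=h^{-1/2}G_{k+1}\psi(z_k),$$
where all entries of the $G_\ell$ are independent standard Gaussians. This is a ReLU network with Gaussian weights whose biases center the preactivations, as in normalization propagation [10].

**Theorem 2.** *Fix any $k$. With probability $1-o(1)$ as $h\to\infty$, uniformly in $d\ge h$, `AlgNN` exactly reconstructs a normalized Gaussian network in polynomial time with $O(h\log^4h)$ queries.*

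The proof is in Appendix A.4.

### 3.4 Networks of Arbitrary Depth

Next we let the depth grow. Put $\delta=1/(80k^2h^2)$. Let $\mathcal U$ be the open set of networks with $\|W_\ell-I\|_{\rm op}<\delta$ and $\|b_\ell+\mathbf 1/k\|_2<\delta$ for every $\ell$. For $\ell=1$, $I$ stands for $[\,I\;\;0\,]$.

**Theorem 3.** *Let $k\ge2$, and let $h$ exceed an absolute constant.*

*(a) `AlgNN` exactly reconstructs every generic network in $\mathcal U$ in polynomial time with $O(kh\log h\log kh)$ queries.*

*(b) Any learner making at most $(k-1)(h-2)$ queries has probability zero of exact reconstruction on almost every network in $\mathcal U$.*

The proof is in Appendix A.5.

**Table 1: Query complexity with gradient explanations**

| Networks | Goal | Queries |
|---|---|---|
| One hidden layer [1] | exact | $O(h\log h)$ |
| Generic and exposed | exact | $O(R+K\log(2/\gamma))$ |
| Normalized Gaussian, fixed $k$ | exact | $O(h\log^4h)$ |
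| Generic in $\mathcal U$ | exact | $\tilde\Theta(kh)$ |
| All generic networks, $k=2$ | exact | $2^{\Omega(h)}$ |
| All $[0,1]$-valued networks, $k$ large, $d\le kh$ | constant error | $\tilde\Theta(k^2h^2)$ |

## 4 Lower Bounds through Connections with Memorization

The main assumption of [1] is that the weight vectors are linearly independent. One might hope that imposing this on every layer could replace exposure. It cannot, because a second layer can hide the first.

**Theorem 4.** *For $k=2$ there is a distribution on networks, with a density, on which every $q$-query learner achieves exact reconstruction with probability at most $q\,2^{-\Omega(h)}$.*

These networks are constant on most inputs, so approximate learning could still be easy. To rule this out, we use the ability of deep networks to memorize $\Omega(k^2h^2)$ bits [9, 11]. We mask the memory so that a prediction and its explanation together release only one bit.

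**Theorem 5.** *There is an absolute constant $c>0$ such that the following holds for all sufficiently large $k,h$ and all $d\ge h$. Every learner making at most $ck^2h^2$ queries has*
$$\mathbb E\int_{[0,1]^d}|\hat f-f|\ \ge\ \tfrac1{24}$$
*on some $[0,1]$-valued network whose weight matrices all have linearly independent rows.*

Both proofs are in Appendix A.6. For $d\le kh$, the baseline of §3 matches Theorem 5 up to a logarithmic factor. In this range, explanations save almost nothing in the worst case.

## 5 Discussion

**Precision.** Our guarantees use exact answers and exact rank tests. We prove no stability bound. The exponent in the running time is also large, since we take $m=15$ in Theorems 2 and 3.

**Which Networks Are Exposed.** Theorem 1 gives $\tilde O(kh)$ queries when $R$ is polylogarithmic, $1/\gamma$ is polynomial, and each segment has $O(kh)$ kinks. Hanin and Rolnick [12] give evidence that this number of kinks is typical. Coverage is more demanding, because units that rarely switch require many segments. For this reason Theorem 2 uses centered preactivations, and we make no claim for uncentered Gaussian networks.

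## 6 Related Work

The closest work is that of Milli et al. [1], from which we take the problem and the search for gradient jumps along a line.

**Extraction of Deep Networks.** Rolnick and Kording [3] recover deep networks from their linear regions under assumptions on how the boundaries of units intersect. Carlini, Jagielski and Mironov [4] peel off layers and merge partial weight vectors collected at different kinks. Canales-Martínez et al. [5] give efficient heuristics for the signs. Liu et al. [6] identify rank deficiency and interference from deeper layers as obstacles, and address them in practice. Our layer-by-layer scheme follows this literature. Our additions are the proof that system (1) resolves these ambiguities together, and the resulting query bounds.

**Extraction with Formal Guarantees.** Chen, Klivans and Meka [7] learn one hidden layer from value queries. Daniely and Granot [8] exactly extract two hidden layers under general position and width assumptions. Phuong and Lampert [13] study when the entire function determines the parameters. Sarangi et al. [14] note that no finite set of probes identifies every ReLU network, and give approximate guarantees from random probes.

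**Other Explanations.** Counterfactual explanations have been used to audit [2] and extract [15] linear models, and to extract trees [16].

## 7 Conclusions and Future Work

The rate $\tilde O(kh)$ proposed by Milli et al. is attainable, even in polynomial time, for generic networks exposed by few segments with few kinks. It is nearly optimal on an open set of networks and fails in the worst case. It remains open to handle finite precision, units that rarely switch, and providers who return only labels and counterfactuals.

## A Appendix

Throughout A.1–A.3 we assume the hypotheses of Theorem 1, and all points lie on the segments.

### A.1 Kinks and Their Normals

**Notation.** Put $J_0^x=I_d$ and $J_\ell^x=D_\ell^xW_\ell J_{\ell-1}^x$. Let $V_\ell^x$ be the column space of $J_\ell^x$.

Let $x$ be a kink of a unit $u$ in layer $p>\ell\ge0$. Write $v_x^\ell$ for the transpose of row $u$ of $W_pD^x_{p-1}W_{p-1}\cdots D^x_{\ell+1}W_{\ell+1}$. Then
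$$\nabla z_u(x)=(J_\ell^x)^\top v_x^\ell .$$
The *$\ell$-type* of $x$ consists of $u$ and the patterns $D^x_{\ell+1},\dots,D^x_{p-1}$. It determines $v_x^\ell$.

**Lemma 1.**

*(a) Each $W_\ell$ has full row rank, and $\dim V_\ell^x\ge\beta h$.*

*(b) Points with equal explanations have equal patterns in every layer.*

*(c) All entries of $v_x^\ell$ are nonzero. If the restrictions of $v_x^\ell$ and $v_{x'}^\ell$ to some two coordinates are proportional, then $x$ and $x'$ have the same $\ell$-type.*

*(d) The $\ell$-types that occur on at least $2m$ segments are exactly those of the units of layer $\ell+1$. Each consists of all kinks of its unit.*

*Proof.* By genericity, a rational polynomial vanishes at the weights only if it vanishes identically.

(a) The first claim is immediate. For the second, choose $\lceil\beta h\rceil$ disjoint paths of active units from the input to layer $\ell$. Giving their edges weight 1 and all other edges weight 0 makes a minor of $J^x_\ell$ of that order nonzero. So this minor is a nonzero polynomial.

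(b) A coordinate of the explanation is a sum of distinct monomials, one for each path of active units. By Width, every active unit lies on such a path. The polynomial therefore determines the patterns.

(c) Each entry is a nonempty sum of path monomials, so it is nonzero. Write $v_x^\ell=W_{\ell+1}^\top a_x$. Here $a_x=e_u$ if $p=\ell+1$, and $a_x=D_{\ell+1}^xv_x^{\ell+1}$ otherwise. Neither vector involves $W_{\ell+1}$.

Proportionality on coordinates $j\ne j'$ says that
$$\sum_{i,i'}W_{\ell+1}[i,j]\,W_{\ell+1}[i',j']\,\big(a_{x,i}a_{x',i'}-a_{x,i'}a_{x',i}\big)=0 .$$
Every coefficient must vanish, so $a_x$ and $a_{x'}$ are parallel. The support of $a_x$ is $\{u\}$ if $p=\ell+1$. Otherwise it is the active set of layer $\ell+1$, which has at least two elements.

Thus either both kinks belong to the same unit of layer $\ell+1$, or both lie higher. In the latter case they have the same pattern in layer $\ell+1$, and their vectors $v^{\ell+1}$ are proportional on two coordinates. Downward induction on $\ell$ finishes the proof.

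(d) All kinks of a unit in layer $\ell+1$ have the same type, and Coverage applies. A type from a higher layer fixes the pattern of layer $\ell+1$. If it occurred on $m$ segments, that layer would have at most two profiles on those $m$ points, contradicting Diversity. ∎

**Lemma 2.** *With $O(R+K\log(2/\gamma))$ queries one finds every kink $x$ and a nonzero multiple $n_x$ of the gradient of its unit.*

*Proof.* Query the endpoints of each segment. Repeatedly bisect every interval that is longer than $\gamma$ and has different explanations at its ends.

The inputs with given patterns in all layers form a convex set. By Lemma 1(b), patterns are therefore constant on any interval whose ends have equal explanations. At most $K$ intervals are split at each level, which gives the query bound.

Each final interval with different explanations contains exactly one kink, and every kink arises this way. The patterns at its ends differ only in the switching unit $u$.

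Each answer determines the affine function computed under its patterns. The two affine functions differ by $\pm s$ times the local affine form of $z_u$, where $s=\partial f/\partial y_u$. The factor $s$ is a nonempty sum of path monomials, so it is nonzero. The zero of this difference on the interval is $x$, and its gradient is $n_x$. ∎

### A.2 Seeing through Jacobians of Deficient Rank

We write $\operatorname{trdeg}$ for transcendence degree.

**Lemma 3.** *Let $L\subseteq L'\subseteq\mathbb R$ be fields, and let the entries of a matrix $W$ be algebraically independent over $L$. Suppose they satisfy $N$ affine equations over $L'$ whose linear parts are independent. Then $N\le\operatorname{trdeg}(L'/L)$.*

*Proof.* Let $W$ have $n$ entries. The equations express $N$ entries in terms of the others over $L'$. Hence $n\le\operatorname{trdeg}(L'(W)/L)\le\operatorname{trdeg}(L'/L)+n-N$. ∎

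**Lemma 4 (Main lemma).** *Fix $1\le\ell\le k$, and let $L$ be the field generated by all weights outside $W_\ell$. Let $E$ be a set of at most $2m+1$ points. Given $v_x\in L^h$, $\lambda_x\in\mathbb R$ and $a\in\mathbb R^h$, put*
$$C_x=D_\ell^x(a-\lambda_xv_x).$$
*Suppose that some vector $g$ satisfies*
$$W_\ell^\top C_x+g\ \perp\ V_{\ell-1}^x\qquad\text{for all }x\in E.\tag{2}$$

*(a) If $g=0$ and $E$ meets at least $m$ segments, then every $C_x$ is zero. In particular, for any such $E$,*
$$\sum_{x\in E}V_\ell^x=\operatorname{span}\{e_j:\ \text{unit } j\text{ of layer }\ell\text{ is active somewhere in }E\}.\tag{3}$$

*(b) If $E$ meets at least $2m$ segments, then all the $C_x$ are equal.*

*Proof.* If $\ell=1$, then $V_0^x=\mathbb R^d$, so $W_1^\top C_x=-g$ for every $x$. Both conclusions about $C_x$ follow from full row rank. Now assume $\ell\ge2$, so that $g\in\mathbb R^h$. Let $C$ be the matrix with rows $C_x^\top$, and let $\tau$ be its rank.

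*Step 1: $C$ has small rank.* Condition (2) gives the equations $C_x^\top W_\ell\,y=-g^\top y$ for $y\in V_{\ell-1}^x$. As equations in $W_\ell$, their linear parts are $C_x\otimes y$. Each $V^x_{\ell-1}$ has a basis over $L$ and dimension at least $\beta h$. So $\tau$ independent rows of $C$ give at least $\tau\beta h$ independent equations over $L(a,\lambda,g)$. Lemma 3 yields
$$\tau\beta h\le 2h+|E|\le3h .$$
Hence $\tau\le3/\beta$.

*Step 2: $C$ has few degrees of freedom.* Choose $\tau$ columns that span the column space of $C$. Adjoin to $L$ the corresponding entries $a_j$ and all the $\lambda_x$, and call the resulting field $L_1$. The column space is defined over $L_1$.

Column $j$ equals $a_j\pi_j$ plus a vector over $L_1$, where $\pi_j\in\{0,1\}^E$ is the profile of unit $j$. Suppose $\pi_j$ is outside the column space. Then some linear functional over $L_1$ vanishes on that space but not on $\pi_j$. Applying it to column $j$ shows that $a_j\in L_1$.

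A subspace of dimension $\tau$ projects injectively onto some $\tau$ coordinates, so it contains at most $2^\tau$ binary vectors. By Diversity, each of these is the profile of at most $\varepsilon h$ units. Since $\tau\le|E|\le2m+1$, we obtain
$$\operatorname{trdeg}(L(C)/L)\le|E|+\tau+2^\tau\varepsilon h\le4m+2+\tfrac14\beta h<\tfrac34\beta h.\tag{4}$$

*Step 3: part (a).* If $g=0$ and some $C_x\ne0$, that row gives at least $\beta h$ independent equations on $W_\ell$ over $L(C)$. This contradicts (4) and Lemma 3.

To get (3), for any $\ell\geq 1$, take all $v_x=0$. A vector $a$ is orthogonal to every $V_\ell^x$ exactly when (2) holds with $g=0$. We have just shown that this happens exactly when $D_\ell^xa=0$ for every $x\in E$.

*Step 4: part (b).* Suppose the $C_x$ differ in some coordinate $j$. Let $t$ be one of the values taken there. Split $E$ into the nonempty sets $E_0=\{x:C_{x,j}=t\}$ and $E_1=E\setminus E_0$, and put $U_i=\sum_{x\in E_i}V^x_{\ell-1}$.

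One of the two sets meets at least $m$ segments. By Diversity and (3) for layer $\ell-1$, its space has dimension at least $h-\varepsilon h$. The other space has dimension at least $\beta h$. So
$$\dim U_0+\dim U_1\ge h+\tfrac34\beta h .$$

Now consider
$$X=\sum_{x\in E}(C_x,1)\otimes V_{\ell-1}^x\ \subseteq\ \mathbb R^{h+1}\otimes\mathbb R^h,$$
and let $X_0$ be the same sum over $E_0$. By (2), $X$ is orthogonal to the matrix obtained by appending the row $g^\top$ to $W_\ell$.

Apply the functional $(c,s)\mapsto c_j-ts$ to the first tensor factor. This sends $X_0$ to zero and maps $X$ onto $U_1$. The functional $(c,s)\mapsto s$ maps $X_0$ onto $U_0$. Hence $\dim X\ge\dim U_0+\dim U_1$.

On all of $X$, the second map has rank at most $h$, so its kernel has dimension at least $\frac34\beta h$. This kernel has a basis over $L(C)$, and its elements give equations on $W_\ell$ that do not involve $g$. This again contradicts (4) and Lemma 3. ∎

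### A.3 The Learner

**Algorithm 1: `AlgNN`**

1. Find all kinks and normals as in Lemma 2.
2. Group the kinks by the direction of their normals, up to sign. For each group meeting at least $2m$ segments, choose a member $x$ and create the first-layer function $\hat z(\cdot)=\langle n_x,\cdot-x\rangle$. Remove these groups.
3. For $\ell=1,\dots,k-1$, let $\hat z_1,\dots,\hat z_h$ be the functions found for layer $\ell$.
   - For every consistent set $S$ of $2m$ remaining kinks on distinct segments, form the cluster of all remaining kinks $x$ for which $S\cup\{x\}$ is consistent.
   - For each distinct cluster, solve (1) with every $\lambda_x\ne0$. Let $s_j$ be the sign for which $\alpha_{j,s_j}$ occurs in the system and is nonzero.
   - For each cluster, create the next-layer function $\sum_js_j\alpha_{j,s_j}\sigma(s_j\hat z_j)+b$. Choose $b$ so that it vanishes at a kink of the cluster. Remove the clusters.
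4. Query the midpoint of every interval into which the kinks divide the segments. Solve (1) for layer $k$ on these points, with $n_x=\nabla f(x)$ and $\lambda_x=1$. Form the output as in step 3, choosing $b$ to match one value of $f$.

**Proof of Theorem 1.** We show by induction that the functions found for layer $\ell$ satisfy $\hat z_j=\kappa_jz_{\ell,j}$ with $\kappa_j\ne0$, after relabeling. We also show that the kinks removed so far are exactly those of layers $1,\dots,\ell$. For $\ell=1$, both statements follow from Lemma 1(c,d), applied to 0-types.

*Rewriting the system.* Assume the statements for layer $\ell$, and write $v_x=v_x^\ell$. Absorb into $\lambda_x$ the nonzero factor relating $n_x$ to $(J_\ell^x)^\top v_x$. Let $c_j$ be $\kappa_j$ times the coefficient for the inactive side of unit $j$. Let $a_j+c_j$ be $\kappa_j$ times the coefficient for its active side. With $C_x=D_\ell^x(a-\lambda_xv_x)$, system (1) becomes
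$$W_\ell^\top(C_x+c)\ \perp\ V^x_{\ell-1}\qquad(x\in E).\tag{5}$$
This is (2) with $g=W_\ell^\top c$. The vectors $v_x$ do not involve $W_\ell$, as Lemma 4 requires.

*The clusters are correct.* Kinks of a single $\ell$-type are consistent: take $a=v_x$, $c=0$ and $\lambda_x=1$.

Conversely, let $E$ be a consistent set of at most $2m+1$ kinks that meets at least $2m$ segments. By Lemma 4(b), all the $C_x$ are equal. If unit $j$ is inactive somewhere in $E$, their common $j$-th entry is zero. So $a_j=\lambda_xv_{x,j}$ wherever such a unit is active.

Suppose $E$ contains more than one type. Split it into two nonempty parts that share no type. One part, $E_0$, meets at least $m$ segments. Choose $x$ in the other part.

By Diversity, all but $2\varepsilon h$ units of layer $\ell$ take both states on $E_0$. At least $\beta h-2\varepsilon h>|E_0|$ of these are active at $x$. Two of them are therefore active at a common point $x'\in E_0$. On these two coordinates, $\lambda_xv_x=a=\lambda_{x'}v_{x'}$. By Lemma 1(c), $x$ and $x'$ have the same type, a contradiction.

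With Lemma 1(d), this shows that the clusters are exactly the kink sets of the units of layer $\ell+1$.

*The signs are correct.* Let $E$ be the cluster of a unit $u$, whose weight vector is $v$. Fix a solution on $E$ with every $\lambda_x\ne0$. Also fix $S\subseteq E$ consisting of $2m$ kinks on distinct segments. Applying Lemma 4(b) to each $S\cup\{x\}$ shows that all the $C_x$, $x\in E$, are equal.

The spaces $V^x_{\ell-1}$, $x\in E$, span their whole ambient space. This is trivial for $\ell=1$. For $\ell\ge2$, each unit of layer $\ell-1$ is active at some $x\in E$ by Coverage, and (3) applies to $S\cup\{x\}$.

Thus (5) and the full row rank of $W_\ell$ give $C_x+c=0$ for every $x\in E$. In the original coefficients, this reads
$$\kappa_j\,\alpha_{j,\,\operatorname{sign}\hat z_j(x)}=\begin{cases}\lambda_xv_j&\text{if }j\text{ is active at }x,\\0&\text{otherwise.}\end{cases}\tag{6}$$
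Every $v_j$ is nonzero, and every $j$ is active somewhere in $E$ by Coverage. Hence $s_j$ is well defined and equals $\operatorname{sign}\kappa_j$.

*The weights are correct.* By (6), two points that share an active unit of layer $\ell$ have the same $\lambda_x$. In any split of $E$ into two nonempty parts, one part meets at least $m$ segments and so activates all but $\varepsilon h$ units. It therefore shares an active unit with the other part. It follows that all the $\lambda_x$ equal a single $\lambda\ne0$. Consequently
$$\sum_js_j\alpha_{j,s_j}\sigma(s_j\hat z_j)=\sum_j\kappa_j\alpha_{j,s_j}\,y_{\ell,j}=\lambda\,v^\top y_\ell .$$
Adding the constant that makes this vanish at a kink of $u$ gives $\lambda z_u$. This completes the induction.

*The output is correct.* The midpoints in step 4 meet at least $2m$ segments. Every hidden unit is active at one of them, since every unit changes sign. The argument for (6) therefore applies with $v=w$ and $\lambda_x=1$, and it gives $\hat f=f$. Each constructed hidden unit is a positive multiple of a true one. The coefficients in (6) are the correspondingly rescaled weights.

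*Cost.* Step 4 adds $K+R$ queries. For each layer we test $O(K^{2m+1})$ sets. A set is consistent exactly when no $\lambda_x$ vanishes identically on the solution space of (1). Gaussian elimination checks this, and a suitable combination of basis vectors gives a solution with every $\lambda_x\neq0$. Since $K\ge kh$, the time bound follows. ∎

### A.4 Normalized Gaussian Networks

**Proof of Theorem 2.** The weights have a density, so they are almost surely generic. Constants below may depend on $k$. Put $T=1/\log h$ and $R=\lceil\log^3h\rceil$. Segment $i$ runs from $x_i=e_{2i-1}$ to $x_i'=\cos T\,e_{2i-1}+\sin T\,e_{2i}$.

We show that, with probability $1-o(1)$, these segments $(\frac13,15,h^{-3})$-expose the network and $K\le khR$. Theorem 1 then applies. For these parameters, $\varepsilon=1/6144$.

Let $\phi_0(x)=x$ and $\phi_\ell=\psi(z_\ell)/\sqrt h$. Given the lower layers, the preactivations of layer $\ell$ are the inner products of $\phi_{\ell-1}$ with independent standard Gaussian vectors. We proceed layer by layer, conditioning on the good events for the lower layers.

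*Covariances.* Let $\Sigma_\ell$ be the Gram matrix of $\phi_\ell$ at the $2R$ endpoints. We claim that, with probability $1-o(1)$,
$$\|\Sigma_\ell-\Sigma_\ell^*\|_{\rm op}\le h^{-\Omega(1)},$$
where $\Sigma_\ell^*$ is block diagonal with blocks $\left(\begin{smallmatrix}1&\rho_\ell\\\rho_\ell&1\end{smallmatrix}\right)$ and $0\le\rho_\ell\le\cos T$. This is the usual kernel recursion [17], and it is exact for $\ell=0$.

An entry of $\Sigma_\ell$ averages $h$ independent copies of $\psi(Z_a)\psi(Z_b)$, where $Z\sim N(0,\Sigma_{\ell-1})$. By Chebyshev's inequality, all entries are within $h^{-1/3}$ of their means with probability $1-o(1)$. Replacing $\Sigma_{\ell-1}$ by $\Sigma^*_{\ell-1}$ changes each mean by $h^{-\Omega(1)}$. To see this, couple the Gaussians through matrix square roots, and use $\|A^{1/2}-B^{1/2}\|^2\le\|A-B\|$ and the fact that $\psi$ is 2-Lipschitz.

Under $\Sigma^*_{\ell-1}$, the means are 1 on the diagonal and 0 between blocks. Within a block, the Hermite expansion of $\psi$ gives
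$$\rho_\ell=\sum_{n\ge1}\hat\psi_n^2\,\rho_{\ell-1}^n\in[0,\rho_{\ell-1}].$$
Since $R$ is polylogarithmic, the claim follows.

*Separation.* With probability $1-o(1)$, each $G_\ell/\sqrt h$ has operator norm at most 3, where only the first $2R$ columns of $G_1$ matter. Along the segments we then have $\|d\phi_\ell/dt\|\le6^\ell T$ and $\|\phi_\ell\|=1+o(1)$.

A preactivation of layer $\ell$ is piecewise linear, with breaks only at kinks of lower layers. Almost surely it is nonzero at those kinks and at the endpoints. Its zeros are then isolated sign changes. A linear piece contains a zero with probability $1/\pi$ times the angle that $\phi_{\ell-1}$ traverses on it. So each unit has $O(T)$ kinks per segment in expectation. By Markov's inequality, the layer has at most $hR$ kinks with probability $1-o(1)$.

The slopes on the polynomially many pieces are centered Gaussians with standard deviation $O(T)$. With probability $1-o(1)$, they are all bounded in absolute value by some $\eta=O(T\sqrt{\log h})=o(1)$.

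Suppose a unit $u$ vanishes within $\gamma=h^{-3}$ of a point $x$ that is an endpoint, or a kink of another unit in the same or a lower layer. Then $|z_u(x)|\le\gamma$. The point $x$ is independent of the Gaussian row of $u$, so this has probability $O(\gamma)$. There are $O(h^2R)$ such pairs in expectation, so with probability $1-o(1)$ it never happens. Two zeros of the same unit have a lower-layer kink between them. This proves Separation.

*Width and Diversity.* Each preactivation varies by at most $\eta$ along a segment. A unit has $z(x_i)>\eta$ with probability $\frac12-o(1)$, and it is then active on all of segment $i$.

Fix 15 segments and a profile. A unit can have this profile at points of these segments only if its starting values lie in the corresponding orthant, enlarged by $\eta$ in each coordinate. This has probability $2^{-15}+o(1)<\varepsilon$. The units of a layer are conditionally independent, so Hoeffding's inequality and a union bound prove both conditions.

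*Coverage.* The least eigenvalue of $\Sigma_\ell^*$ is at least $T^2/3$. For large $h$ this gives
$$(1-\tfrac1R)\Sigma_\ell^*\preceq\Sigma_\ell\preceq(1+\tfrac1R)\Sigma_\ell^*.$$
The density of $N(0,\Sigma_\ell)$ is therefore at most $\big(\frac{R+1}{R-1}\big)^R\le9$ times that of $N(0,(1+\frac1R)\Sigma_\ell^*)$. Under the latter law the segments are independent, so Chernoff bounds apply at the cost of a factor 9.

For a unit $j$, let $I_j=\{i:z_j(x_i)\ge1\}$. The unit is active throughout these segments. We have $|I_j|\ge R/10$ except with probability $e^{-\Omega(R)}$.

Let $u$ lie in a higher layer, and condition on the layers below $u$. Under the independent law, $z_u$ has opposite signs at the ends of each segment with probability at least $T/\pi$. So $u$ has kinks on at least 30 segments of $I_j$, except with probability $e^{-\Omega(RT)}=e^{-\Omega(\log^2h)}$. For a first-layer unit, use all segments in place of $I_j$. A union bound over pairs proves Coverage. ∎

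### A.5 The Open Family

**Proof of Theorem 3(a).** Take $R=\lceil c_0\log h\rceil$ for a large constant $c_0$. On each segment, choose each coordinate $i\le h$ independently to be

- *low*, $x_i(t)=-1$, with probability $0.45$;
- *high*, $x_i(t)=2$, with probability $0.45$;
- *moving*, $x_i(t)=-1+3t+i/(kh)$, with probability $0.1$.

The other coordinates are zero. Since $0.55^{15}<1/6144$, Chernoff and union bounds give the following with probability $1-o(1)$.

1. Every segment has at least $h/3$ high coordinates.
2. For any 15 segments, and any assignment of "high" or "low" to each, at most $h/6144$ coordinates are as assigned or moving on all 15.
3. Every coordinate moves on at least 30 segments.
4. For all $i\ne j$, some segment has $i$ moving and $j$ high.

Fix such segments. In the reference network with $W_\ell=I$ and $b_\ell=-\mathbf 1/k$, we have $y_{\ell,i}=\sigma(x_i-\ell/k)$. For a network in $\mathcal U$, let $\Delta_\ell$ be the Euclidean distance of $z_\ell$ from its reference value. On the segments, $\Delta_\ell\le(1+\delta)\Delta_{\ell-1}+4\delta\sqrt h$. Therefore
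$$\Delta_\ell\le8k\delta\sqrt h<\frac1{10kh}.$$

So units on high coordinates are active and units on low coordinates are inactive. Unit $(\ell,i)$ can vanish only when $i$ is moving and $|x_i-\ell/k|\le1/(10kh)$. In this window, all units $(\ell',i)$ with $\ell'<\ell$ are active. The derivative of $z_{\ell,i}$ in $t$ then differs from 3 by at most $((1+\delta)^k-1)\cdot3\sqrt h<1$. Each window thus contains exactly one zero of its unit, which is a sign change.

In terms of $t$, the windows have radius $1/(30kh)$. Their centers lie in $[\frac13,\frac23]$ and are at least $1/(3kh)$ apart. This gives Separation with $\gamma=1/(4kh)$. Property 1 gives Width with $\beta=\frac13$, and property 2 gives Diversity with $m=15$. Properties 3 and 4, together with the activity of the units $(\ell',i)$, give Coverage. Finally $K\le khR$, and Theorem 1 applies. ∎

**Proof of Theorem 3(b).** Discard the null set of networks that are not generic, or that have a kink at a dyadic point of the segments above. For the other networks, the answers received by `AlgNN` depend only on the function $f$. By Theorem 1, $f$ then determines the parameters up to permutations and positive rescalings.

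Fix the learner's randomness. Also fix all parameters except the off-diagonal entries $\xi\in\mathbb R^N$ of $W_2,\dots,W_k$, where $N=(k-1)h(h-1)$. Then $f$ determines $\xi$. Indeed, $W_1$ fixes the order and scale of the first layer. In each later layer, the largest entry of a row is on the diagonal, which fixes the order. The value of that entry fixes the scale.

Under given patterns, the network computes an affine function whose gradient lies in the row space of $W_1$. This function is specified by $h+1$ polynomials in $\xi$. A sequence of $q=(k-1)(h-2)$ pattern tuples therefore defines a polynomial map $\Phi:\mathbb R^N\to\mathbb R^{q(h+1)}$, and $q(h+1)<N$.

Pad the learner to make exactly $q$ queries. Let $B$ be the set of $\xi$ on which it succeeds and its queries have this sequence of patterns. Two elements of $B$ with the same image under $\Phi$ produce the same transcript, and hence the same $f$. So $\Phi$ is injective on $B$.

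Outside a null set, $\Phi$ has constant rank less than $N$. There it is locally a projection in smooth coordinates, with fibers of positive dimension. By Fubini's theorem, $B$ is null. There are only finitely many pattern sequences, so integrating over the fixed parameters and the randomness finishes the proof. ∎

### A.6 Worst-Case Lower Bounds

**Proof of Theorem 4.** Let $W_1$ have independent standard Gaussian entries. Draw the other parameters independently and uniformly from the following intervals.

- The entry $b_{1,1}$ and all entries of $b_2$ lie in $(-1,0)$.
- The other entries of $b_1$, the first column of $W_2$, the entries of $w$, and $b_{\rm out}$ lie in $(0,1)$.
- The other entries of $W_2$ lie in $(-2h,-h)$.

Fix $x$ and put $g=W_1x$. A second-layer unit can be active only if $g_1>h\sum_{j>1}\sigma(g_j)$. This is impossible for $x=0$. Otherwise, by scale invariance, we may take $g$ to be standard Gaussian. The event then requires either $g_1>h/2$, or $g_j<1/2$ for all $j>1$. Its probability is at most $e^{-h^2/8}+0.7^{h-1}$.

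When no second-layer unit is active, the answer is $(b_{\rm out},0)$. Run the learner on these constant answers. The true run agrees with this one except with probability $q\,2^{-\Omega(h)}$.

The output of the constant run is independent of $w$. Since $W_1$ is surjective, some input activates a second-layer unit. Given all parameters other than $w$, the value of $f$ at that input has a density. So the output of the constant run equals $f$ with probability zero. ∎

**Proof of Theorem 5.** We use the step-function and bit-extraction constructions of Lu, Shen, Yang and Zhang [11]. For positive integers $N,L$ and $M=N^2L^2$, they give ReLU networks of width $O(N)$ and depth $O(L)$, with absolute implied constants, that compute

- a function $\mathrm{step}$ equal to $i$ on $[\frac iM,\frac{i+2/3}M]$ for $0\le i<M$;
- for any $B\in\{0,1\}^M$, a function $\mathrm{bit}_B$ with $\mathrm{bit}_B(i)=B_i$ for $0\le i<M$.

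*The mask.* On $[0,1]$, the function $\Lambda_n(t)=\operatorname{dist}(nt,2\mathbb Z)$ is computed by one layer of $n$ units, and $\Lambda_n\circ\Lambda_{n'}=\Lambda_{nn'}$. If $L$ is a power of two, $\Lambda_{2M}$ therefore has a network of width $O(N)$ and depth $O(1+\log L)$. Define
$$t=\sigma(x_1)-\sigma(x_1-1),\qquad P=3\,\sigma\big(\Lambda_{2M}(t)-\tfrac23\big),$$
$$f_B=\sigma\Big(P-\sigma\big(P-\mathrm{bit}_B(\mathrm{step}(t))\big)\Big).$$

The function $P$ is a sum of $M$ disjoint triangles $P_i$, each of height 1 and area $1/(6M)$. Since $\mathrm{step}=i$ on the support of $P_i$, we have $f_B=\sum_iB_iP_i$.

If $f_B(x)=0$, the outer unit is inactive and the explanation is zero. If $f_B(x)>0$, the inner unit is inactive and the explanation is that of $P$. Thus each answer depends on at most one bit, whose index is determined by the query.

*Independent rows.* Take $h$ even, and call half of each layer live. Use $W_1=[\,I\;\;0\,]$ and $W_2=\operatorname{diag}(I,-I)$, with zero biases. The live half of layer 2 contains $\sigma(x_1)$, which determines $t$. The other half is never active.

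In later layers, implement a matrix $A$ on the live half by the invertible matrix
$$\begin{pmatrix}A&I\\-I&0\end{pmatrix},$$
with zero biases on the other half. That half remains inactive, so neither values nor explanations change. For odd $h$, add one more unit to each layer, with diagonal weight $-1$ from layer 2 on. Since $f_B\ge0$, extra layers can pass it on unchanged. We can therefore take $N=\Theta(h)$ and $L=\Theta(k)$, so that $M=\Theta(k^2h^2)$.

*The error.* Draw $B$ uniformly at random. After at most $M/2$ queries, at least $M/2$ bits are still uniform given the transcript. Each of them contributes expected error at least $\frac12\int P_i=1/(12M)$. The total expected error is at least $1/24$, so some $B$ has at least this error. ∎
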